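# Robust Mean Estimation from Hierarchically Corrupted Batches: The Computational Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Braverman, Liu and Yin studied mean estimation when a small fraction of users is adversarial and every other user has an $\alpha$-fraction of corrupted samples. Under bounded covariance, they obtained error $O(\sqrt\alpha)$ in polynomial time, so the second level of corruption costs nothing. We ask whether further levels are also free. Users are placed at the leaves of a tree, and fewer than a third of the children of each trusted node may be adversarial. The fraction $\gamma$ of trusted users can then be exponentially small in the depth.

We determine the minimax rate under the same mild condition as in the two-level case. Its corruption term is $\sqrt\alpha$ at every depth. We also give a polynomial-time algorithm whose corruption term is $\sqrt{\alpha/\gamma}$. For trees with a wide top level and a subquadratic number of users, we prove matching low-degree and statistical query lower bounds. In both models, a loss exponential in the depth persists at every polynomial sample size. For example, place polynomially many samples from $\mathcal N(\mu,\mathbb I_d)$, at least $4d^2$, on a $4$-ary tree with one bad child per node. Error $O(1)$ is attainable, but error $d^{c}$ is hard in both models for some $c>0$.

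## 1 Introduction

Records are collected on devices, devices belong to sites, and sites belong to institutions. Any of these units can be compromised, and an honest unit can still contain compromised parts.

The double corruption model of [ABLY26] describes two such tiers, samples and users. Its main conclusion is that the upper tier is harmless: a sum-of-squares algorithm reaches the error already forced by sample-level corruption. One might expect the same for every higher tier, since larger units average more samples and their corruption should be easier to detect.

We show that this expectation is correct statistically, and we give evidence that it fails computationally. For efficient estimators, each tier with corruption rate $\varepsilon$ can multiply the error by $(1-\varepsilon)^{-1/2}$. After logarithmically many tiers the error is polynomial in the dimension.

### 1.1 Problem Setup

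**Definition 1.1 (Hierarchy).** A *hierarchy* is a rooted tree of height $h$ in which each node of height $\ell\in[h]$ has $b_\ell\ge2$ children and an integer budget $t_\ell\ge0$, with $\varepsilon_\ell:=t_\ell/b_\ell<1/3$. Its $N=\prod_\ell b_\ell$ leaves are the *users*.

Keep the root, and at each kept node of height $\ell$ keep exactly $b_\ell-t_\ell$ children. The resulting set of leaves is a *quorum*. Keeping $b_\ell-2t_\ell$ children instead gives a *core*.

Quorums have size $\gamma N$ and cores have size $N_*$, where
$$\gamma:=\prod_{\ell}(1-\varepsilon_\ell),\qquad N_*:=N\prod_\ell(1-2\varepsilon_\ell)\le\gamma^2N .$$

**Problem 1.2 (Mean estimation under hierarchical corruption).** Let $\beta\ge0$ and $\alpha\in(0,1/4]$, with $\alpha n$ an integer. Independently, each user $i$ draws $n$ i.i.d. samples from a distribution on $\mathbb R^d$ with covariance at most $\mathbb I_d$ and mean $\mu_i$, where $\|\mu_i-\mu\|_2\le\sqrt\beta$. After seeing all the samples, an adversary

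1. chooses a quorum $Q$;
2. replaces all data of the users outside $Q$;
3. replaces up to $\alpha n$ samples of each user in $Q$.

Given the result, the hierarchy, $\alpha$ and $\beta$, estimate $\mu$ in $\ell_2$ distance.

**Special cases.** For $h=1$ this is the heterogeneous double corruption model. There, [ABLY26] obtain error $O(\sqrt{\alpha+\beta})$ with probability $1-\delta$ from $O(d\log(d/\delta)/(\alpha+\beta))$ samples. They show that this error is optimal when $\alpha n\ge4\log(4/\varepsilon_1)$. If $\sum_\ell\varepsilon_\ell$ is a small constant, one can forget the tree and apply their theorem.

**Difficulty of deep hierarchies.** Once $\sum_\ell\varepsilon_\ell$ is large, most users are adversarial, and the pooled data do not identify $\mu$. Estimating from the bottom up is also problematic, because a low node holds far fewer than $d$ samples. This leads to our question.

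**Question 1.3.** *Is error $O(\sqrt{\alpha+\beta})$ attainable at every depth? If so, is it attainable efficiently?*

### 1.2 Main Results

The constants in the first two theorems are universal. In particular, they do not depend on $h$.

**Theorem 1.4 (Minimax rate).** *Some estimator for Problem 1.2 has error*
$$O\Big(\sqrt{\alpha+\beta+\tfrac{d}{nN_*}}\Big)$$
*with probability at least $1-e^{-\alpha nN_*}$. Conversely, suppose $\alpha n\ge\log(1/\varepsilon_\ell)$ for all $\ell$. Then every estimator has error at least a constant times this rate, with probability at least $2/5$, on some instance.*

**Theorem 1.5 (Efficient rate).** *A polynomial-time algorithm for Problem 1.2 has error*
$$O\Big(\sqrt{\tfrac{\alpha}{\gamma}+\beta+\tfrac{d}{nN_*}}\Big)$$
*with probability at least $1-e^{-\alpha nN_*}$.*

The two rates differ only in the factor $1/\gamma$. We prove that this factor is necessary in two standard restricted models of computation. Asymptotics below are as $d\to\infty$.

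**Definition 1.6 (Hidden shift).** Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\mathbf P_0$ be the law of uncorrupted $\mathcal N(0,\mathbb I_d)$ data. A shift $\Delta$ is *$D$-hidden* if the adversary can turn i.i.d. $\mathcal N(\Delta v,\mathbb I_d)$ samples into data with a law $\mathbf P_v$ as follows. The $B$ subtrees of some fixed height, called *blocks*, are i.i.d. under $\mathbf P_v$, and:

* **(Low degree.)** Uniformly over polynomials $f$ of degree at most $D$ in the entire dataset,
$$|\mathbb E_v\mathbb E_{\mathbf P_v}f-\mathbb E_{\mathbf P_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbf P_0}f}.$$
* **(Statistical queries.)** Suppose an algorithm adaptively asks for the expectations of $2^{o(D)}$ functions from a block to $[-1,1]$. There is an oracle, accurate to within $B^{-1/2}$, against which the algorithm achieves error at most $\Delta/2$ with probability only $o(1)$.

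The tolerance $B^{-1/2}$ is the sampling accuracy that $B$ blocks provide. The first property concerns testing, and Lemma D.4 reduces this testing problem to estimation.

Let $m_\ell:=nb_1\cdots b_\ell$ be the number of samples under a node of height $\ell$, and let $\gamma_\ell:=\prod_{i\le\ell}(1-\varepsilon_i)$.

**Theorem 1.7 (Matching lower bound).** *Fix $\eta\in(0,1/2)$. Suppose $N\le d^{2-\eta}$, and let $\ell$ satisfy $m_\ell\le d^{\eta/16}$ and $\gamma_\ell\le1/4$. Then the shift $\sqrt{\alpha/(8\gamma_\ell)}$ is $d^{\eta/8}$-hidden.*

Consider $\ell=h-1$, $\beta=0$ and $N\ge d^{1+\eta}$. This describes many institutions, each with a small internal hierarchy. Here $\gamma_\ell\le3\gamma/2$ and $d/(nN_*)=o(\alpha)$. Thus error $O(\sqrt\alpha)$ is attainable, while Theorems 1.5 and 1.7 match at $\sqrt{\alpha/\gamma}$.

No polynomial number of users closes the gap.

**Theorem 1.8 (Every polynomial sample size).** *Fix $n,\alpha,C$ and integers $b>3t\ge3$. There is $c>0$ with the following property. If $N\le d^C$ and the lowest $\ell\ge1/c$ levels have arity $b$ and budget $t$, then some shift $\Delta\ge2\min\{e^{c\ell},d^{c}\}$ is $d^{0.9}$-hidden.*

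For example, take $n=4$, $\alpha=1/4$ and $(b_\ell,t_\ell)=(4,1)$ at all levels. The samples form a $4$-ary tree with one bad child per trusted node, and $N_*=2^h$. If $\log_2d\le h=O(\log d)$, then Theorem 1.4 gives error $O(1)$, yet a shift of $d^{\Omega(1)}$ is hidden.

**Remark 1.9.** For failure probability $\delta$, replace $\alpha$ by $\max\{\alpha,\lceil\log(1/\delta)/N_*\rceil/n\}$, provided this is at most $1/4$. For $h=1$, Theorem 1.5 then gives
$$O\Big(\sqrt{\alpha+\beta+\tfrac{d+\log(1/\delta)}{nN}}\Big)$$
by spectral filtering. This supplies the sub-Gaussian rate and the filtering algorithm left open in [ABLY26].

**Remark 1.10.** Theorems 1.7 and 1.8 are unconditional within their two models. For general polynomial-time algorithms they are evidence of hardness, not proof. We do not determine the best exponent $c$ in Theorem 1.8.

### 1.3 Related Work

**Robust statistics.** With one level of contamination, dimension-free error is achievable efficiently; see [DK23]. Known barriers for Euclidean mean estimation in that model concern the dependence on the contamination rate [DKS17, HL19]. Our hard instances use the hidden-direction framework of [DKS17]. Their analysis follows the low-degree calculation of [MW21] and the moment method of [BBH+21]. The new ingredient is a multivariate moment-matching construction that respects the hierarchy.

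**Learning from corrupted sources.** Untrusted batches were introduced in [QV18]. The closest work is [ABLY26], and [NBY26] study one-dimensional private estimation under batch contamination. Multi-tier defenses have been proposed in federated learning, for example in [RG26]. We know of no earlier minimax rate or computational lower bound for nested corruption of arbitrary depth. Hierarchical quorums go back to [Kum91]. The behavior of recursive majority under limited independence, a Boolean relative of our moment problem, is studied in [BGP12].

**List-decodable mean estimation.** When a $\gamma$-fraction of the points is clean, one can compute a short list containing an estimate with error $O(\gamma^{-1/2})$ [CSV17, DKK+21]. We use the SIFT algorithm of [DKK+21], modified slightly so that $\beta$ is not multiplied by $1/\gamma$. Averaging in buckets before filtering is borrowed from [DKP20]. Our selection step is a minimum-distance rule in the style of [Yat85].

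## 2 Technical Overview

### 2.1 Why Depth Does Not Increase the Bias

Split each batch into $4\alpha n$ buckets. A bucket mean has covariance $O(\alpha)\mathbb I_d$, and at most a quarter of a trusted user's buckets are corrupted. The buckets are therefore one more level of the hierarchy.

The number of cores is only exponential in the size of a core, with a base independent of $h$. A union bound shows that in every core and every direction, most clean bucket means are close to $\mu$.

To use this, we apply a recursive trimmed mean to the *indicators* $\mathbf 1\{\langle x_j,v\rangle\le\lambda\}$. Its value lies between the averages over two uncorrupted cores. The point where it crosses $1/2$ estimates $\langle\mu,v\rangle$, simultaneously for all $v$ and with no loss per level.

### 2.2 Where Efficient Algorithms Lose

Each projection is thus easy to estimate, and the difficulty lies in choosing which directions to examine. List decoding supplies polynomially many directions, at a cost of $\gamma^{-1/2}$.

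For the matching lower bound, each trusted user spends its corrupted samples on cancelling its mean $\Delta v$. This creates excess variance about $\Delta^2/\alpha$ along $v$. Only a $\gamma$-fraction of users is trusted, so the others can cancel the excess when $\gamma\Delta^2/\alpha$ is small. The result matches three moments of the Gaussian.

Matching more moments is harder, because trusted users come in clusters and so create correlations. Our main observation is that additional levels can *double* the number of matched moments. If every block matches all moments of degree below $s$, then a mismatch of degree below $2s$ can involve only one block. It therefore depends only on the probability that a given block is trusted. Once that probability is small enough, the untrusted blocks can cancel the mismatch. Each doubling multiplies the height by a constant and leaves $\Delta$ unchanged.

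**Roadmap.** Appendix A collects tools. Appendix B proves the upper bound of Theorem 1.4, and Appendix C proves Theorem 1.5. Appendix D contains all lower bounds.

## A Preliminaries

### A.1 Counting and Concentration

**Fact A.1.** *In any hierarchy, if cores have size $K$, there are at most $e^{5K}$ cores. The same holds for quorums.*

*Proof.* In both cases a kept node with $b$ children keeps $r$ of them, where $r\ge2$ and $r>b/3$. It has $\binom br\le(3e)^r$ choices. Since $r\ge2$, at most $2K$ nodes are kept in total. The count is at most $(3e)^{2K}\le e^{5K}$. ∎

The next lemma uses the barrier method of [BSS12], which was applied to heavy-tailed samples in [CSV17].

**Lemma A.2.** *Let $\xi_1,\dots,\xi_K\in\mathbb R^d$ be independent, with $\mathbb E\xi_j\xi_j^\top\preceq\sigma^2\mathbb I_d$. With probability at least $1-e^{-7K}$, some $S\subseteq[K]$ with $|S|\ge3K/4$ satisfies $\sum_{j\in S}\xi_j\xi_j^\top\preceq O(\sigma^2(d+K))\mathbb I_d$.*

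*Proof.* Assume $\sigma=1$. Put $p=e^{-28}/32$ and $\Phi_u(X)=\operatorname{tr}(u\mathbb I-X)^{-1}$. Starting from $X=0$ and $u=d/p$, we maintain $X\prec u\mathbb I$ and $\Phi_u(X)\le p$.

To process the next vector $\xi$, let $u'=u+1/p$ and $Y=(u'\mathbb I-X)^{-1}$. Accept $\xi$ if
$$\frac{\xi^\top Y^2\xi}{\Phi_u(X)-\Phi_{u'}(X)}+\xi^\top Y\xi<1. \tag{1}$$
In that case $X+\xi\xi^\top\prec u'\mathbb I$, and the Sherman–Morrison formula gives
$$\Phi_{u'}(X+\xi\xi^\top)=\Phi_{u'}(X)+\frac{\xi^\top Y^2\xi}{1-\xi^\top Y\xi}\le\Phi_u(X).$$
Add $\xi\xi^\top$ to $X$ if $\xi$ is accepted, and replace $u$ by $u'$ in either case. The invariant is preserved, and at the end $X\preceq((d+K)/p)\mathbb I$.

We have $\Phi_u(X)-\Phi_{u'}(X)\ge\operatorname{tr}(Y^2)/p$ and $\operatorname{tr}Y\le p$. So the left side of (1) has conditional expectation at most $2p$, and each vector is rejected with conditional probability at most $2p$. The probability of at least $K/4$ rejections is at most $2^K(2p)^{K/4}=e^{-7K}$. ∎

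### A.2 Hermite Coefficients

Let $H_a$, for $a\in\mathbb Z_{\ge0}^m$, be the orthonormal Hermite polynomials of $\mathcal N(0,\mathbb I_m)$. For a law $A$ with a square-integrable density relative to this Gaussian, define
$$\widehat A(a):=\mathbb E_{y\sim A}H_a(y),\qquad F_A(\rho):=\sum_a\rho^{|a|}\widehat A(a)^2 .$$
Call $A$ *$\Lambda$-tame* if $F_A(\rho)\le e^{\Lambda\rho}$ for all $\rho\in[0,1]$.

**Fact A.3.**

1. *Mixtures of $\Lambda$-tame laws are $\Lambda$-tame. Under products, the parameters $\Lambda$ add.*
2. *$\mathcal N(w,\mathbb I_m)$ is $\|w\|_2^2$-tame.*
3. *If $0\preceq\Sigma\preceq\mathbb I_m/2$, then $\mathcal N(0,\mathbb I_m-\Sigma)$ is $m$-tame.*
4. *A law with relative density at most $2$ is $1$-tame.*

*Proof.* Part 1 follows from Jensen's inequality and $F_{A\otimes A'}=F_AF_{A'}$. In Part 2, $\widehat A(a)=w^a/\sqrt{a!}$, so $F_A(\rho)=e^{\rho\|w\|_2^2}$.

For Part 3, $F_A$ is invariant under rotations, so it suffices to treat $\mathcal N(0,1-\sigma)$ with $0\le\sigma\le1/2$. Its odd coefficients vanish and $\widehat A(2j)^2=\binom{2j}{j}(\sigma/2)^{2j}$. Hence $F_A(\rho)=(1-\rho^2\sigma^2)^{-1/2}\le e^\rho$.

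In Part 4, Parseval's identity gives $F_A(1)\le2$, so $F_A(\rho)\le1+\rho$. ∎

## B Learning From Hierarchically Corrupted Batches

Shuffle each batch, so that any reordering by the adversary is irrelevant. Form $4\alpha n$ disjoint buckets per user, each of size $\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$. Attach the buckets as children of their user, with budget $\alpha n$.

This *bucket tree* is again a hierarchy. It has $M=4\alpha nN$ leaves, quorums of size $3\gamma M/4$, and cores of size $2\alpha nN_*$. In Appendices B and C, quorums and cores refer to this tree.

Let $x_j$ be the observed mean of bucket $j$. Its clean mean is $\mu+s_j+\xi_j$, where $\|s_j\|_2\le\sqrt\beta$ and the $\xi_j$ are independent and centered, with covariance at most $8\alpha\mathbb I_d$. There is a quorum $Q^*$ on which the observed and clean means agree.

**Lemma B.1 (Satisfiability).** *For a universal constant $C_0$, the following event $\mathcal E$ has probability at least $1-e^{-\alpha nN_*}$. Every quorum or core $T$ has a subset $S$ with*
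$$|S|\ge\tfrac34|T|\qquad\text{and}\qquad\sum_{j\in S}\xi_j\xi_j^\top\preceq C_0\alpha(d+|T|)\mathbb I_d .$$

**Lemma B.2 (Identifiability).** *Let $r:=\sqrt\beta+2\sqrt{C_0(\alpha+d/(nN_*))}$. Given a unit vector $v$, one can compute a number $\operatorname{med}(v)$ in polynomial time. On $\mathcal E$, it satisfies $|\operatorname{med}(v)-\langle\mu,v\rangle|\le r$ for all unit $v$ simultaneously.*

*Proof of the upper bound in Theorem 1.4.* Output any $\widehat\mu$ with $|\operatorname{med}(v)-\langle\widehat\mu,v\rangle|\le r$ for all unit $v$, or $0$ if none exists. On $\mathcal E$, the point $\mu$ qualifies, and every qualifying point is within $2r$ of it. ∎

### B.1 Satisfiability

*Proof of Lemma B.1.* Apply Lemma A.2 to each $T$, and take a union bound using Fact A.1. Both quorums and cores have size at least $2\alpha nN_*$. The failure probability is thus at most $2e^{-4\alpha nN_*}\le e^{-\alpha nN_*}$. ∎

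### B.2 Identifiability

Given numbers $a=(a_j)$ on the buckets, assign values to the other nodes from the bottom up. A node with budget $t$ discards its $t$ largest and $t$ smallest child values and averages the rest. Let $\operatorname{TM}(a)$ be the value of the root. It is monotone in $a$.

**Claim B.3.** *Every quorum $Q$ contains cores $T^-,T^+$ with $\operatorname{avg}_{T^-}a\le\operatorname{TM}(a)\le\operatorname{avg}_{T^+}a$.*

*Proof.* Consider a node kept by $Q$, with $b$ children and budget $t$. The $i$-th largest value among its $b-t$ kept children is at least the $(t+i)$-th largest among all its children. So the $b-2t$ largest kept children have average at least the value of the node. Selecting them recursively from the root gives $T^+$. The construction of $T^-$ is symmetric. ∎

*Proof of Lemma B.2.* Define
$$\operatorname{med}(v):=\min\Big\{\lambda:\ \operatorname{TM}\big((\mathbf 1\{\langle x_j,v\rangle\le\lambda\})_j\big)\ge\tfrac12\Big\}.$$
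It is one of the $M$ projections, so it can be computed in polynomial time.

Let $T\subseteq Q^*$ be a core, and take $S$ from $\mathcal E$. Fewer than $|T|/4$ indices in $S$ have $\langle\xi_j,v\rangle^2>4C_0\alpha(1+d/|T|)$. Hence more than half of the indices in $T$ satisfy $|\langle x_j-\mu,v\rangle|\le r$.

For $\lambda=\langle\mu,v\rangle+r$, the indicators therefore average more than $1/2$ on every core in $Q^*$. For $\lambda<\langle\mu,v\rangle-r$, they average less than $1/2$ on every such core. Claim B.3 transfers both inequalities to $\operatorname{TM}$. ∎

## C A Polynomial-Time Algorithm

The algorithm computes a list of candidates from the bucket means and then selects one using the hierarchy.

**Lemma C.1 (Candidates).** *Let $x_1,\dots,x_M\in\mathbb R^d$. Suppose a set $G$ with $|G|\ge\phi M$ satisfies $x_j=\mu+s_j+\xi_j$ for $j\in G$, where $\|s_j\|_2^2\le\beta$ and $\operatorname{avg}_G\xi_j\xi_j^\top\preceq\sigma^2\mathbb I_d$. Given $\phi,\sigma,\beta$, one can compute in polynomial time at most $M$ points, one of which is within $O(\sigma/\sqrt\phi+\sqrt\beta)$ of $\mu$.*

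**Lemma C.2 (Selection).** *Given any finite list $\mathcal L$, one can select $\widehat\mu\in\mathcal L$ in polynomial time so that, on $\mathcal E$, $\|\widehat\mu-\mu\|_2\le3\min_{z\in\mathcal L}\|z-\mu\|_2+2r$.*

*Proof of Theorem 1.5.* On $\mathcal E$, let $G$ be the subset of $Q^*$ given by Lemma B.1. Then Lemma C.1 applies with $\phi=\gamma/2$ and $\sigma^2=O(\alpha+d/(n\gamma N))$. The best candidate has squared error
$$O\Big(\frac\alpha\gamma+\frac{d}{n\gamma^2N}+\beta\Big).$$
Since $\gamma^2N\ge N_*$, Lemma C.2 finishes the proof. ∎

### C.1 Computing Candidates

*Proof of Lemma C.1.* We follow SIFT [DKK+21], keeping the shifts $s_j$ separate. Set $k=\lceil4/\phi\rceil$ and $R^2=2\beta+2k\sigma^2$. Every orthogonal projection $\Pi$ of rank at most $k$ satisfies
$$\operatorname{avg}_G\|\Pi(x_j-\mu)\|_2^2\le R^2. \tag{2}$$
If $d\le k$, output all the points. Otherwise maintain weights $w_j\in[0,1]$, initially $1$, and use the following notation.

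* $W$ and $U$ are the average weights on $[M]$ and on $G$.
* $\bar x$ and $\bar x_G$ are the weighted means on these two sets.
* $\Sigma$ is the weighted covariance of all points, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_1,v_2,\dots$.
* $\Pi$ projects onto the span of $v_1,\dots,v_k$.

While $\lambda_k>4R^2/(k\sqrt W)$, compute the scores
$$\tau_j=\sum_{i\le k}\langle x_j-\bar x,v_i\rangle^2/\lambda_i$$
and multiply each $w_j$ by $1-\tau_j/\tau_{\max}$. Here $\tau_{\max}$ is the largest score of a point with positive weight. Each round removes a point. On stopping, output $\Pi x_j+(\mathbb I-\Pi)\bar x$ for all $j$.

**Invariant.** We claim that $U\ge\sqrt W>0$ throughout. When this holds, the share $f$ of the total weight that lies on $G$ satisfies
$$1\ge f\ge\phi U/W\ge\phi/\sqrt W\ge\phi,\qquad f(\bar x_G-\bar x)(\bar x_G-\bar x)^\top\preceq\Sigma. \tag{3}$$
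The weighted average of all scores is $k$. Split the weighted average on $G$ into a variance term and a mean term. By (2) and (3), it is at most
$$\frac{R^2}{U\lambda_k}+\frac1f\le\frac k4+\frac k4 .$$
Put $z=k/\tau_{\max}\le1$. A round multiplies $W$ by $1-z$ and multiplies $U$ by at least $1-z/2\ge\sqrt{1-z}$. Also $U$ stays positive, so $W$ does too. This proves the invariant.

**Error.** By (2), some $j\in G$ has $\|\Pi(x_j-\mu)\|_2\le R$. By (3) and the stopping rule,
$$\|(\mathbb I-\Pi)(\bar x_G-\bar x)\|_2^2\le\lambda_k/f\le4R^2/(k\phi)\le R^2 .$$
Finally, $U\ge\sqrt W\ge\phi$ by (3). Cauchy–Schwarz then gives $\|\bar x_G-\mu\|_2\le\sqrt\beta+\sigma/\sqrt U\le R$. So candidate $j$ is within $3R$ of $\mu$. ∎

### C.2 Selecting a Candidate

*Proof of Lemma C.2.* Let $V$ be the set of normalized differences of distinct points of $\mathcal L$. Output a point $z\in\mathcal L$ minimizing the score $\max_{v\in V}|\langle z,v\rangle-\operatorname{med}(v)|$.

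Let $z^*$ be the point of $\mathcal L$ closest to $\mu$. By Lemma B.2, its score is at most $\|z^*-\mu\|_2+r$, and hence so is the score of $\widehat\mu$. Using the direction of $\widehat\mu-z^*$ gives $\|\widehat\mu-z^*\|_2\le2\|z^*-\mu\|_2+2r$. The triangle inequality completes the proof. ∎

## D Hardness

In this section, quorums are again sets of users.

### D.1 Statistical Hardness

*Proof of the lower bound in Theorem 1.4.* We treat the three terms separately.

**The term $\sqrt\beta$.** If all users sample from the point mass at $0$, both $\mu=\sqrt\beta e_1$ and $\mu=-\sqrt\beta e_1$ are valid targets.

**The term $\sqrt\alpha$.** We extend the two-point argument of [ABLY26] up the tree. Let $\varepsilon=\min_\ell\varepsilon_\ell$, $q=(\varepsilon/e)^2$ and $p=e^{-5}\alpha$. Each sample equals $e_1/\sqrt p$ with probability $p$, and $0$ otherwise. The mean has norm $\sqrt p$ and the covariance is at most $\mathbb I_d$.

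Call a user *heavy* if it has more than $\alpha n$ nonzero samples. Since $\alpha n\ge\max\{1,\log(1/\varepsilon)\}$, this has probability at most $(ep/\alpha)^{\alpha n}=e^{-4\alpha n}\le q$. Call a node of height $\ell$ heavy if it has more than $t_\ell$ heavy children. The hypothesis forces $t_\ell\ge1$. By induction, such a node is heavy with probability at most
$$\binom{b_\ell}{t_\ell+1}q^{t_\ell+1}\le(eq/\varepsilon)^{t_\ell+1}\le q .$$
So with probability at least $0.98$ the root is not heavy, and the adversary can make all data zero. The point mass at $0$ produces the same data. On one of these two instances, the error is at least $\sqrt p/2$ with probability at least $0.49$.

**The term $\sqrt{d/(nN_*)}$.** Let $Q$ keep the first $b_\ell-t_\ell$ children at every node, and let $Q'$ keep the last $b_\ell-t_\ell$. Then $|Q\cap Q'|=N_*$. Generate data as follows.

1. Draw $\mu\sim\mathcal N(0,\mathbb I_d/(nN_*))$, and fill $Q\cap Q'$ with samples from $\mathcal N(\mu,\mathbb I_d)$.
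2. Draw a fresh $\mu'$ from the posterior of $\mu$ given these samples.
3. Fill $Q\setminus Q'$ from $\mathcal N(\mu,\mathbb I_d)$, fill $Q'\setminus Q$ from $\mathcal N(\mu',\mathbb I_d)$, and set all other data to zero.

Given $\mu$, this is a valid instance with quorum $Q$. By symmetry, given $\mu'$, it is a valid instance with quorum $Q'$.

The posterior covariance is $\mathbb I_d/(2nN_*)$, so $\mu-\mu'\sim\mathcal N(0,\mathbb I_d/(nN_*))$. The Chernoff bound gives $\Pr[\chi^2_d\le d/100]\le(e/100)^{d/2}<0.17$. Hence, for one of the two targets, the error is at least $\frac1{20}\sqrt{d/(nN_*)}$ with probability more than $0.41$. Averaging gives a fixed value of that target with the same property. ∎

### D.2 Computational Hardness

We first construct one-dimensional data and then place them along a hidden direction.

**Definition (Disguise).** A *$(\Delta,s)$-disguise of height $\ell$* is a law $A$ on $\mathbb R^{m_\ell}$ such that:

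1. the adversary on a subtree of height $\ell$ can produce $A$ from i.i.d. $\mathcal N(\Delta,1)$ samples;
2. $\widehat A(a)=0$ whenever $0<|a|<s$;
3. $A$ is $m_\ell^2$-tame.

**Lemma D.1 (Three moments).** *If $\gamma_\ell\le1/4$, there is a $(\sqrt{\alpha/(8\gamma_\ell)},4)$-disguise of height $\ell$.*

**Lemma D.2 (Doubling).** *For each $s$ there is $c_s>0$ such that the following holds. If there is a $(\Delta,s)$-disguise of height $\ell$, and $\gamma_{\ell'}/\gamma_\ell\le c_sm_\ell^{-4s}$, then there is a $(\Delta,2s)$-disguise of height $\ell'$.*

**Lemma D.3 (Disguises hide shifts).** *Fix $s$. Suppose there is a $(\Delta,s)$-disguise of height $\ell$. If $D\to\infty$ and $N(m_\ell^2\sqrt{D/d})^s\to0$, then $\Delta$ is $D$-hidden.*

*Proof of Theorem 1.7.* With $D=d^{\eta/8}$, we have $Nm_\ell^8D^2/d^2\le d^{-\eta/4}$. Apply Lemmas D.1 and D.3. ∎

*Proof of Theorem 1.8.* Let $\varepsilon=t/b$, and fix a power of two $s\ge4$ with $0.03s>C$. For $i\le\ell$, we have $m_i=nb^i$ and $\gamma_i=(1-\varepsilon)^i$. Within these levels, the hypothesis of Lemma D.2 is therefore met by multiplying the height by a sufficiently large constant.

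Start from Lemma D.1 and double $\log_2(s/4)$ times. We obtain an integer $K=K(b,t,n,s)$ with the following property. Whenever $(1-\varepsilon)^i\le1/4$ and $Ki\le\ell$, there is a $(\Delta,s)$-disguise of height $Ki$ with
$$\Delta=\sqrt{\alpha/8}\,(1-\varepsilon)^{-i/2}.$$

Choose $i=\lfloor\min\{\ell,\log_b(d^{0.01}/n)\}/K\rfloor$. Then $\log\Delta\ge c_1\min\{\ell,\log d\}-c_2$ for positive constants $c_1,c_2$. If $c$ is small enough, $\ell\ge1/c$ and $d$ is large, we get both $(1-\varepsilon)^i\le1/4$ and $\Delta\ge2\min\{e^{c\ell},d^c\}$.

Finally, $m_{Ki}\le d^{0.01}$. For $D=d^{0.9}$ this gives $N(m_{Ki}^2\sqrt{D/d})^s\le d^{C-0.03s}\to0$, and Lemma D.3 applies. ∎

#### D.2.1 Matching Three Moments

*Proof of Lemma D.1.* In this proof write $\gamma=\gamma_\ell$ and $\Delta^2=\alpha/(8\gamma)$. Let $J\subseteq[n]$ be a uniform subset of size $\alpha n$, and define
$$w=\Delta(\mathbf 1-\mathbf 1_J/\alpha)\in\mathbb R^n,\qquad\Gamma=\mathbb E\,ww^\top .$$
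Then $\mathbb Ew=0$, $\langle w,\mathbf 1\rangle=0$ and $\|w\|_2^2=n(1-\alpha)\Delta^2/\alpha$. By exchangeability, $\Gamma$ is $\|w\|_2^2/(n-1)$ times the projection onto $\mathbf 1^\perp$. Since $\alpha n\ge1$, we get $\Gamma\preceq\mathbb I_n/(8\gamma)$. Set $\nu=2\gamma/(1-2\gamma)\le4\gamma$, so that $\nu\Gamma\preceq\mathbb I_n/2$.

Choose a uniform quorum $Q$ of the subtree. Given $Q$, draw the users' data independently, each with a fresh $w$ and a fresh $g\sim\mathcal N(0,\mathbb I_n)$.

* A user in $Q$ receives $g+w$.
* A user outside $Q$ receives $g-w$ with probability $\gamma/(1-\gamma)$. Otherwise it receives a draw from $\mathcal N(0,\mathbb I_n-\nu\Gamma)$.

**Validity.** The vector $g+w$ agrees with the clean batch $g+\Delta\mathbf 1$ outside $J$.

**Moments.** Each user lies in $Q$ with probability $\gamma$. Its marginal law mixes $g+w$, $g-w$ and $\mathcal N(0,\mathbb I_n-\nu\Gamma)$ with weights $\gamma$, $\gamma$ and $1-2\gamma$. This law is symmetric about $0$, with covariance
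$$\mathbb I_n+2\gamma\Gamma-(1-2\gamma)\nu\Gamma=\mathbb I_n .$$
So $\widehat A(a)=0$ if $0<|a|\le3$ and $a$ involves one user. If such an $a$ involves several users, one of them has degree exactly $1$. Given $Q$, that user's data are centered and independent of the rest, so again $\widehat A(a)=0$.

**Tameness.** The law is a mixture of products of $m_\ell/n$ Gaussians, each $(n/\gamma)$-tame by Fact A.3. It is therefore $(m_\ell/\gamma)$-tame. Quorums are nonempty, so $1/\gamma\le m_\ell$. ∎

#### D.2.2 Doubling the Number of Matched Moments

*Proof of Lemma D.2.* Let $A$ be the given disguise. Write $m=m_\ell$ and $p=\gamma_{\ell'}/\gamma_\ell$.

**A cancelling law.** Let $\psi_0=1$. Choose bounded functions $\psi_1,\dots,\psi_{2s-1}$ on $\mathbb R$ such that
$$\mathbb E_{g\sim\mathcal N(0,1)}\psi_i(g)H_j(g)=\mathbf 1\{i=j\}\qquad(0\le i,j<2s).$$
To obtain them, take the dual basis of the linearly independent functions $H_j\mathbf 1_{[-1,1]}$ within their span. Let $K_s\ge1$ bound all $|\psi_i|$, and define
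$$\Psi(y)=\sum_{0<|a|<2s}\widehat A(a)\prod_{j=1}^m\psi_{a_j}(y_j).$$
Under the standard Gaussian, $\Psi$ has mean zero, and $\mathbb E\Psi H_a=\widehat A(a)$ for $0<|a|<2s$.

Tameness gives $F_A(m^{-2})\le e$, so $|\widehat A(a)|\le2m^{|a|}$. There are at most $m^i$ indices of degree $i$. Thus
$$\|\Psi\|_\infty\le\sum_{i=1}^{2s-1}2(K_sm^2)^i\le2(K_sm^2)^{2s}.$$
Take $c_s=K_s^{-2s}/4$. Then $\frac p{1-p}\|\Psi\|_\infty\le1$. Hence $1-\frac p{1-p}\Psi$ takes values in $[0,2]$ and is the relative density of a law $A^-$. This law is $1$-tame and satisfies
$$p\widehat A(a)+(1-p)\widehat{A^-}(a)=0\qquad(0<|a|<2s). \tag{4}$$
In particular, both $\widehat A$ and $\widehat{A^-}$ vanish in degrees $1,\dots,s-1$.

**The new disguise.** Starting from a node of height $\ell'$, keep a uniform set of $b_i-t_i$ children at each kept node of height $i>\ell$. Each block of height $\ell$ is kept with probability $p$. Given these choices, independently fill the kept blocks from $A$ and the others from $A^-$.

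This is a valid corruption, because each kept block is validly corrupted. By Fact A.3 it is tame with parameter $(m_{\ell'}/m)\,m^2\le m_{\ell'}^2$.

Consider an index $a$ with $0<|a|<2s$. If it involves one block, its coefficient vanishes by (4). If it involves several blocks, one of them has degree in $\{1,\dots,s-1\}$. Given the kept set, the coefficient factors over blocks, and the factor of that block is zero under both $A$ and $A^-$. ∎

#### D.2.3 From Disguises to Lower Bounds

*Proof of Lemma D.3.* In each of the $B\le N$ blocks of height $\ell$, independently draw $y\sim A$ and output the samples
$$y_jv+(\mathbb I_d-vv^\top)g_j,$$
where the $g_j\sim\mathcal N(0,\mathbb I_d)$ are independent. Replacing $y$ by its clean version gives i.i.d. $\mathcal N(\Delta v,\mathbb I_d)$ samples. So this defines a valid law $\mathbf P_v$.

Put $\Lambda=m_\ell^2$, $\theta=\sqrt{D/d}$ and $\zeta=(\Lambda\theta)^s$. By assumption $B\zeta\to0$, so $\Lambda\theta\le1$ for large $d$.

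The likelihood ratio of one block against $\mathbf P_0$ is
$$L_v(x)=\sum_a\widehat A(a)\prod_jH_{a_j}(\langle x_j,v\rangle).$$
The term indexed by $a$ has degree $|a|$ and is orthogonal to all polynomials of lower degree.

Let $v'$ be an independent copy of $v$, and let $\rho=\langle v,v'\rangle$. For a standard Gaussian $g$, we have $\mathbb EH_i(\langle g,v\rangle)H_j(\langle g,v'\rangle)=\rho^i\mathbf 1\{i=j\}$. Hence $\langle L_v,L_{v'}\rangle=F_A(\rho)$, degree by degree. Since $\rho$ is an average of $d$ independent signs,
$$0\le\mathbb E\rho^j\le\theta^j\quad(j\le D),\qquad\mathbb Ee^{u|\rho|}\le2e^{u^2/(2d)} .$$

The series $F_A-1$ has nonnegative coefficients and no terms of degree below $s$. Comparing it with $F_A(1/\Lambda)\le e$ gives
$$|F_A(z)-1|\le e(\Lambda|z|)^s\qquad(|z|\le1/\Lambda). \tag{5}$$
Using tameness for larger $|z|$, we obtain
$$|F_A(z)-1|\le e(\Lambda|z|)^se^{\Lambda|z|}\qquad(|z|\le1). \tag{6}$$

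**Low degree.** Let $\bar L=\mathbb E_vL_v^{\otimes B}$, and let $\bar L^{\le D}$ be its projection onto polynomials of degree at most $D$. Write $F_A(z)^B=\sum_j\omega_jz^j$, where $\omega_j\ge0$. By (5),
$$\|\bar L^{\le D}\|^2=\sum_{j\le D}\omega_j\,\mathbb E\rho^j\le F_A(\theta)^B\le e^{eB\zeta}=1+o(1).$$
Thus $\|\bar L^{\le D}-1\|=o(1)$. Cauchy–Schwarz gives the first property of Definition 1.6.

**Statistical queries.** Fix a query $f$. Let $\delta_v=\langle f,L_v-1\rangle$ be the difference between its expectations under $\mathbf P_v$ and $\mathbf P_0$. Let $q$ be the largest even integer with $2sq\le D$. Then
$$\mathbb E_v\delta_v^q=\big\langle f^{\otimes q},\mathbb E_v(L_v-1)^{\otimes q}\big\rangle\le\big(\mathbb E(F_A(\rho)-1)^q\big)^{1/2}.$$
By (6), Cauchy–Schwarz and $q\Lambda^2/d\le1/2$,
$$\mathbb E(F_A(\rho)-1)^q\le e^q\Lambda^{sq}\big(\mathbb E\rho^{2sq}\big)^{1/2}\big(\mathbb Ee^{2q\Lambda|\rho|}\big)^{1/2}\le\sqrt2\,e^{3q/2}\zeta^q\le(9\zeta)^q .$$
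For large $d$ we have $3\sqrt\zeta\le B^{-1/2}/2$. Markov's inequality gives $\Pr_v[|\delta_v|>B^{-1/2}]\le2^{-q}$.

Let the oracle return the expectation under $\mathbf P_0$ whenever that answer is allowed. Fix the algorithm's randomness, and take a union bound over the $2^{o(D)}$ queries it makes when given these answers. With probability $1-o(1)$ all these answers are allowed, and the output is then a fixed vector that does not depend on $v$.

A vector within $\Delta/2$ of $\Delta v$ makes an angle of at most $\pi/6$ with $v$. For a fixed vector, Hoeffding's inequality bounds the probability of this by $e^{-3d/8}$. ∎

It remains to connect testing to estimation. The reduction applies whenever the shift exceeds the statistical rate by a constant factor.

**Lemma D.4.** *Let $\beta=0$ and $\Delta\ge3r$. Suppose an estimator has error at most $\Delta/2$ under $\mathbf P_v$ with probability at least $1-\delta$. With polynomial additional time, it yields a test between $\mathbf P_0$ and $\mathbb E_v\mathbf P_v$ whose error probabilities are at most $\delta+e^{-\alpha nN_*}$.*

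*Proof.* Reject $\mathbf P_0$ if $\widehat\mu\ne0$ and $\operatorname{med}(\widehat\mu/\|\widehat\mu\|_2)>\Delta/2$. Lemma B.2 holds for all directions simultaneously, so it applies to this data-dependent one. On $\mathcal E$, the statistic is at most $r\le\Delta/3$ under $\mathbf P_0$. Under $\mathbf P_v$, if the estimator also succeeds, the statistic is at least $\sqrt3\Delta/2-r>\Delta/2$. ∎
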